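# Gaussian Approximation over Sparsely Convex Sets: The Sharp Dependence on Sparsity, with Application to Matrix Change Point Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests that pool evidence within groups of $s$ series and then maximize over groups are calibrated by Gaussian approximation over $s$-sparsely convex sets. For $N$ geometrically $\alpha$-mixing observations, Zhang and Chan (2024) bounded the approximation error at the order $s^{13/6}N^{-1/9}$, apart from logarithms. Under the same conditions we obtain $s^{4/3}N^{-1/3}$. When the long-run covariance dominates a multiple of the marginal covariance, we obtain $s^{3/2}N^{-1/2}$. This rate is new even for independent data, where the best available order is $s^2N^{-1/2}$. A matching lower bound shows that it is optimal up to logarithms, so the critical sparsity is $N^{1/3}$. We also give a bootstrap bound and an application to matrix CUSUM statistics.

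## 1. Introduction

A break in a large panel of economic series is often confined to a group of related series, such as one region or one hour of the day. A test gains power by pooling the evidence within each group and then maximizing over groups and dates. Zhang and Chan (2024) developed such tests for matrix time series, with rows and columns as the groups. Their acceptance regions are sparsely convex in the sense of Chernozhukov et al. (2017): they are intersections of convex sets, each involving at most $s$ coordinates. Since $s$ is the length of a row or column, one needs to know how large it may be before Gaussian calibration fails.

Chang et al. (2024) proved a Gaussian approximation over these sets under $\alpha$-mixing. Zhang and Chan (2024) improved its dependence on $s$, but their bound still requires $s\ll N^{2/39}$.

Progress on rectangles has been rapid. For independent data with arbitrary covariance, Gao and Zhang (2026) reached the rate $N^{-1/3}$, and Lopes and Masini (2026) and Chernozhukov et al. (2026) reached $N^{-1/2}$, up to logarithms. Jirak et al. (2026) extended the latter rate to stationary causal processes under physical dependence. These results transfer to sparsely convex sets through polytopes. The transfer multiplies the envelope by $\sqrt s$ and the log-dimension by $s$, so Corollary 3 of Chernozhukov et al. (2026) gives $s^2N^{-1/2}$.

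We make two contributions. First, we prove smaller upper bounds for possibly nonstationary mixing sequences. Second, we determine the optimal exponent of $s$. The table omits logarithms and takes the tail parameter to be bounded.

| Setting | Previous bound | This paper | Admissible $s$ |
|---|---|---|---|
| $\alpha$-mixing | $s^{13/6}N^{-1/9}$ | $s^{4/3}N^{-1/3}$ | $N^{1/4}$ |
| $\alpha$-mixing with domination | $s^{13/6}N^{-1/9}$ | $s^{3/2}N^{-1/2}$, optimal | $N^{1/3}$ |
| Independent | $s^2N^{-1/2}$ | $s^{3/2}N^{-1/2}$, optimal | $N^{1/3}$ |

Section 2 recalls the test statistics. Section 3 states the approximation theorems, and Section 4 applies them to the statistics. Section 5 discusses what remains open. All proofs are in the Supplementary Material below.

## 2. The matrix change point test statistic

Let $\mathbf X_i=\mathbf M+\boldsymbol\delta_N\mathbb I(i>u)+\mathbf E_i\in\mathbb R^{p_1\times p_2}$ for $i\le N$, with centered stationary errors. The null hypothesis is $\boldsymbol\delta_N=0$. The CUSUM matrix is $\mathbf C_n=N^{-1/2}\sum_i\kappa_{ni}\mathbf X_i$, where
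$$\kappa_{ni}=-\sqrt{(N-n)/n}\quad(i\le n),\qquad \kappa_{ni}=\sqrt{n/(N-n)}\quad(i>n).$$
Given a family $\mathcal J$ of groups of at most $s$ entries and a trimming parameter $\nu$, put
$$T_{\mathcal J}=\max_{\nu\le n\le N-\nu}\ \max_{J\in\mathcal J}\|(\mathbf C_n)_J\|_2 .$$
Taking rows, columns, all sets of size $s$, or singletons gives the four statistics of Zhang and Chan (2024).

## 3. Gaussian and bootstrap approximations

### 3.1 Framework

Let $Z_1,\dots,Z_N\in\mathbb R^p$ be centered, with $N\ge3$, and write
$$S_N=N^{-1/2}\sum_iZ_i,\qquad \Xi=\operatorname{Cov}(S_N),\qquad \Gamma=N^{-1}\sum_i\operatorname{Cov}(Z_i),\qquad G\sim\mathcal N(0,\Xi).$$
Let $\mathcal I$ be a collection of subsets of $\{1,\dots,p\}$ of size at most $s$. The class $\mathcal A(s,\mathcal I)$ consists of the finite intersections of convex Borel sets, each depending only on the coordinates in some $I\in\mathcal I$. Define
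$$\rho_N=\sup_{A\in\mathcal A(s,\mathcal I)}|\mathbb P(S_N\in A)-\mathbb P(G\in A)|.$$
For a positive semidefinite estimator $\widehat\Xi$, the bootstrap error $\rho_N^B$ is defined in the same way, with the law of $S_N$ replaced by $\mathcal N(0,\widehat\Xi)$.

The first three conditions below are those of Zhang and Chan (2024).

- **(Mixing)** The strong mixing coefficients satisfy $\alpha(k)\le c_1\exp(-c_2k^\gamma)$, with $c_1,c_2,\gamma>0$.
- **(Subexp)** $\mathbb E\exp(|Z_{ij}|/B_N)\le2$ for all $i,j$, with $B_N\ge1$.
- **(Moment)** $v^\top\Xi v\ge b^2>0$ for all unit vectors $v$ supported in some $I\in\mathcal I$.
- **(Dom)** $\Gamma\preceq\Lambda\Xi$ for some $\Lambda\ge1$.

Condition (Dom) allows singular $\Xi$. It holds with $\Lambda=1$ for every uncorrelated sequence.

We write $\lambda=\log(pN)$, $c_\gamma=10+3/\gamma$ and $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$. Unless stated otherwise, the constants $C,c>0$ depend only on $(b,c_1,c_2,\gamma)$.

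### 3.2 Sharp bounds for sparsely convex sets

**Theorem 1.** *Assume (Mixing), (Subexp) and (Moment).*

*(a) We have*
$$\rho_N\le CB_N\left(\frac{s^4\lambda^{5+2/\gamma}}{N}\right)^{1/3}(\log N)^{c_\gamma}.$$

*(b) If (Dom) also holds, then*
$$\rho_N\le C\Lambda^2B_N\left(\frac{s^3\lambda^{5+6/\gamma}}{N}\right)^{1/2}(\log N)^{c_\gamma}.$$
*For independent observations, (b) holds with $\Lambda=1$ and $1/\gamma=0$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $1\le s\le N$, $p\ge3s^2$ and $B_N\ge1$, there are i.i.d. centered vectors and a collection $\mathcal I$ that satisfy (Subexp) and (Moment), with $b=1/4$, such that*
$$\rho_N\ge c\min\{1,\ B_Ns^{3/2}N^{-1/2}\}.$$

The powers of $B_N$, $s$ and $N$ in Theorem 1(b) are therefore optimal. For bounded $B_N$ and $\Lambda$ and polynomially growing $p$, the approximation is valid when $s\le N^{1/3-\epsilon}$ and can fail when $s\ge N^{1/3}$.

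**Theorem 3.** *Assume (Subexp) and (Moment), and let $\varepsilon_N=\sup_{\|u\|_1\le1}\big|\|u\|_{\widehat\Xi}-\|u\|_\Xi\big|$. Then*
$$\rho_N^B\le C\{s^{3/2}\varepsilon_N+(s+B_N)/N\}\,\lambda\log N .$$
*If the observations are independent and $\widehat\Xi$ is their sample covariance, then $\varepsilon_N\le CB_N(\lambda\log N)^{3/2}N^{-1/2}$ with probability at least $1-C/N$.*

**Remark 1 (Comparison with the earlier bounds).** Theorem 1 of Zhang and Chan (2024) assumes $p\ge N^\tau$ and a growth restriction on $s\log p$. Its bound is
$$r_N+B_Ns^{13/6}(\log p)^{7/6}N^{-1/9},\qquad r_N=B_N^{2/3}s^{\frac{1+4\gamma}{3\gamma}}(\log p)^{\frac{1+2\gamma}{3\gamma}}N^{-1/9}.$$
For such $p$, our bound (a) is $O\{r_N^3(\log N)^{c_\gamma}\}$. Moreover, our exponents of $s$ do not depend on $\gamma$.

Let $\Delta_N=\|\widehat\Xi-\Xi\|_{\max}$. Since $\varepsilon_N\le\Delta_N^{1/2}$, Theorem 3 replaces their term $s\Delta_N^{1/3}(\log p)^{2/3}$ by its $3/2$-th power, times $\log N$. That consequence also follows from Chernozhukov et al. (2022). The gain from using $\varepsilon_N$ is that, for independent data, the multiplier bootstrap attains the rate $s^{3/2}N^{-1/2}$ as well.

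**Remark 2 (Source of the improvement).** The polytope transfer charges every facet its worst-case envelope $B_N\sqrt s$. We instead use the fact that all facet normals lie in one $\ell_1$-ball. Skorokhod embedding turns the problem into a comparison of two conditionally Gaussian vectors. Their covariances are close in the restricted isometry sense, and a new comparison inequality (Lemma 1) exploits this form of closeness. Mixing is handled by an exchange identity (Lemma 4).

Several tools are borrowed.

- The normal-cone argument is due to Nazarov (2003). Versions for lower-dimensional faces appear in Fang et al. (2023) and in the 2026 papers cited above.
- Lopes and Masini (2026) and Chernozhukov and Koike (2026) compare Gaussian laws under *relative* covariance errors. Lemma 1 permits additive errors.
- Lemma 2 is a form of the inequality of Rudelson and Vershynin (2008), proved along the lines of Bourgain (2014) and Haviv and Regev (2016).
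- Martingale embeddings were used for high-dimensional limit theorems by Eldan et al. (2020).
- Our random weights resemble the dropout path of Aronow and Lopatto (2026), and Lemma 4 is in the spirit of Tikhomirov (1980).
- Theorem 2 combines a lattice obstruction, as in Zhai (2018), with Derrida's random energy model.

## 4. Theoretical properties of the test statistics

Let $\Sigma_E$ and $f$ be the covariance and the spectral density of $\operatorname{vec}(\mathbf E_i)$. Let $T^G_{\mathcal J}$ be the statistic computed from Gaussian errors with the same autocovariances, and put $p=p_1p_2$.

**Corollary 1.** *Suppose that the errors satisfy (Mixing), and (Subexp) with constant $D_N$. Suppose that $2\pi f(\omega)\succeq\Lambda^{-1}\Sigma_E$ for all $\omega$, and that $v^\top\Sigma_Ev\ge b^2$ for unit vectors supported in a group. Under the null hypothesis,*
$$\sup_t|\mathbb P(T_{\mathcal J}\le t)-\mathbb P(T^G_{\mathcal J}\le t)|\le CD_N\left(\frac{s^3\lambda^{5+6/\gamma}}{\nu}\right)^{1/2}(\log N)^{c_\gamma},$$
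*where $C$ may also depend on $\Lambda$.*

For an entrywise AR(1) process with common coefficient $\phi$, one may take $\Lambda=(1+|\phi|)/(1-|\phi|)$. Up to logarithms and for bounded $D_N$, the Gaussian approximation step now needs $\nu\gg s^3$ instead of $\nu\gg N^{7/9}s^{13/3}$. Bootstrap calibration also requires a good covariance estimator, whose error enters through Theorem 3.

## 5. Discussion

Under (Dom), and in particular under independence, the optimal rate over generalized sparsely convex sets is $B_Ns^{3/2}N^{-1/2}$ up to logarithms. Three questions remain.

1. Without (Dom) we prove only Theorem 1(a), and we do not know whether the rate in (b) persists.
2. Theorem 2 uses the freedom to choose $\mathcal I$. A smaller exponent may hold if (Moment) is imposed on all supports of size $s$.
3. The logarithmic powers are not optimized. For fixed $s$ and independent data, those of Chernozhukov et al. (2026) are better.

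## Supplementary Material: Proofs

### S.1 Preliminaries

Put $K=2\lceil\log N\rceil$, $R=\sqrt s/b$ and $L=C_1s\lambda$, with $C_1$ large. For the upper bounds we may assume that $b\le1$, $N$ is large, $s\le N$ and $B_N\lambda\le N$. The symbol $G_\Sigma$ denotes a vector that is $\mathcal N(0,\Sigma)$ conditionally on all other variables, even when $\Sigma$ is random.

**Maurey averages.** If $\|u\|_1\le r$, then $u$ is the mean of a random element of $\{0,\pm re_1,\dots,\pm re_p\}$. The average $c$ of $k$ independent copies takes at most $(2p+1)^k$ values. Hoeffding's inequality gives
$$\mathbb P\{|(c-u)^\top x|>t\}\le2\exp\{-kt^2/(2r^2\|x\|_\infty^2)\}.\tag{1}$$

**Polytopes.** For each $I\in\mathcal I$ take an $N^{-4}$-net of the unit sphere of $\mathbb R^I$, and rescale its elements so that $\|v\|_\Xi=1$. Let $V$ have these vectors as rows, indexed by $T$. Then $|T|\le e^L$ and $\|v\|_1\le R$.

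Write $A=\bigcap_I\{w:w_I\in A_I\}$. For $v$ in the net of $I$, put $y_v=\sup\{v^\top x:x\in A_I,\ \|x\|_2\le N^3\}$. Separation of a point from a convex set shows that, when $\|w\|_\infty\le N^2$,
$$Vw\le y-3(bN)^{-1}\mathbf 1\ \Longrightarrow\ w\in A\ \Longrightarrow\ Vw\le y.\tag{2}$$

**A distance.** For random vectors in $\mathbb R^T$ with distribution functions $F$ and $F'$, let $d$ be the infimum of all $a$ for which some random $\zeta\ge0$ with $\mathbb E\zeta\le a$ satisfies
$$F(y)\le\mathbb EF'(y+\zeta\mathbf 1)+a,\qquad F'(y)\le\mathbb EF(y+\zeta\mathbf 1)+a\qquad\text{for all }y.$$
The distance $d$ satisfies the triangle inequality and does not increase when an independent vector is added. It is at most $a$ under any coupling with $\mathbb P(\|X-X'\|_\infty>a)\le a$. Conditional bounds can be averaged whenever the law of $\zeta$ is fixed.

Let $F'$ belong to $VG$. Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that $F'(y+t\mathbf 1)-F'(y)\le C\sqrt L\,t$. The first defining inequality therefore gives $F\le F'+C\sqrt L\,a$. Split the second at $\zeta=2a$, and use this upper bound on $\{\zeta>2a\}$. This gives
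$$\mathbb P(\zeta\le2a)\{F'(y)-F(y+2a\mathbf 1)\}\le C\sqrt L\,a .$$
Since $\mathbb P(\zeta\le 2a)\ge1/2$, we get $\|F-F'\|_\infty\le C\sqrt L\,a$. Together with (2),
$$\sup_{A\in\mathcal A(s,\mathcal I)}|\mathbb P(X\in A)-\mathbb P(G\in A)|\le C\sqrt L\,\{d(VX,VG)+N^{-1}\}\tag{3}$$
whenever $\mathbb P(\|X\|_\infty>N^2)\le1/N$. This tail condition holds for $S_N$ and $G$ by (Subexp).

For vectors in $\mathbb R^p$, put $d_\epsilon(X,X')=d(VX+\epsilon g,VX'+\epsilon g)$, where $g$ is an independent standard normal vector in $\mathbb R^T$. If $\epsilon\ge1/N$, then
$$d_\epsilon(X,X')\le d(VX,VX')\le d_\epsilon(X,X')+C\epsilon\sqrt L .$$

Theorem 1 will follow from the next result.

**Proposition 1.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be centered, with $n\le N$, $\max_{i,j}\|\xi_{ij}\|_{L^\lambda}\le\delta$ and mixing coefficient $\alpha_\xi(2)\le(pN)^{-5K}$. Put $\Omega=\operatorname{Cov}(\sum\xi_i)$ and $\Gamma_\xi=\sum\operatorname{Cov}(\xi_i)$. Suppose that $1/2\le\|v\|^2_\Omega\le2$ for all rows $v$ of $V$, and that*
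$$\Gamma_\xi\preceq\Lambda\Omega+\delta^2(pN)^{-18}I\quad\text{for some }\Lambda\ge1 .$$
*Then $d(V\sum\xi_i,VG_\Omega)\le C\Lambda^2\delta s\lambda K^{10}$.*

### S.2 A Gaussian comparison inequality

**Lemma 1.** *Let $1/N\le\epsilon\le\sigma/2\le1$. Let $\Sigma\succeq0$ be deterministic, with $\sigma\le\|v\|_\Sigma\le10\sigma$ for all rows $v$. Let $(X,\widehat\Sigma)$ be random, with $\widehat\Sigma\succeq0$. Suppose that, with probability at least $1-C/N$,*
$$\big|\|u\|_{\widehat\Sigma}-\|u\|_\Sigma\big|\le\epsilon\|u\|_1/R\quad\text{for all }u\in\mathbb R^p.\tag{4}$$
*Then $d_\epsilon(X+G_{\widehat\Sigma},X+G_\Sigma)\le C\epsilon\sqrt L\,K$.*

*Proof.* Condition on $(X,\widehat\Sigma)$ satisfying (4), and absorb $X$ into the thresholds. Let
$$\mathbf D=V(\widehat\Sigma-\Sigma)V^\top,\qquad \mathbf C_t=V\Sigma V^\top+t\mathbf D+\epsilon^2I .$$
If $U_t$ is the distribution function of $\mathcal N(0,\mathbf C_t)$, then $\partial_tU_t=\frac12\langle\mathbf D,\nabla^2U_t\rangle$.

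Fix $t$. All standard deviations lie in $[\sigma/2,12\sigma]$. Rescale them to one, drop the subscript $t$, and put $\bar\epsilon=\epsilon/(12\sigma)$. Then $\mathbf C\succeq\bar\epsilon^2I$, and (4) gives
$$|c^\top\mathbf Dc|\le C\bar\epsilon\|c\|_1(\|c\|_{\mathbf C}+\bar\epsilon\|c\|_1)\quad\text{for all }c\in\mathbb R^T.$$
In particular, $\|\mathbf D\|_{\max}\le C\bar\epsilon$. Since $\bar\epsilon\|c\|_\infty\le\|c\|_{\mathbf C}$, we also have
$$|c^\top\mathbf Dc|\le C\bar\epsilon\|c\|_{\mathbf C}\qquad\text{if }\|c\|_1\le2\|c\|_\infty\le2.\tag{5}$$
Put $\Pi=U(y+L^{-1/2}\mathbf 1)-U(y)+e^{-L}$. We claim that
$$|\langle\mathbf D,\nabla^2U(y)\rangle|\le C\bar\epsilon KL\,\Pi.\tag{6}$$

*Step 1: facets and ridges.* Write $\mathbf C_{jk}=n_j^\top n_k=\cos\vartheta_{jk}$, with linearly independent unit vectors $n_j\in\mathbb R^T$. Then $U(y)$ is the standard Gaussian measure of $Q=\{z:n_j^\top z\le y_j\ \forall j\}$. Put $h_j=\partial_jU$ and $a_{jk}=\partial_j\partial_kU$. The integral of the Gaussian density $\varphi$ over facet $j$ is $h_j$. For $j\ne k$, its integral over ridge $(j,k)$ is $a_{jk}\sin\vartheta_{jk}\ge0$.

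Faces whose affine hull is farther than $\sqrt{6L}$ from the origin contribute at most $e^{2L}e^{-3L}$ in total. To every other facet or ridge, attach its outer normal cone, cut off at radius $L^{-1/2}$. The resulting sets are disjoint up to null sets, and they lie in $\{z:n_j^\top z\le y_j+L^{-1/2}\ \forall j\}\setminus Q$. Along these cones $\varphi$ changes by a bounded factor. The cone at a ridge has area $\vartheta_{jk}/(2L)$. Hence
$$\sum_jh_j\le C\sqrt L\,\Pi,\qquad\sum_{j\ne k}a_{jk}\vartheta_{jk}\sin\vartheta_{jk}\le CL\,\Pi.\tag{7}$$

Let $m_j=\sum_ka_{jk}n_k$, with the term $k=j$ included. Translating $Q$ shows that $m_j=-\int_{\text{facet }j}z\varphi(z)$. The integral of $\varphi$ over the facet translated by $x$ is at most one. By Jensen's inequality it is at least $h_j\exp(x^\top m_j/h_j-\|x\|_2^2/2)$. Thus $\|m_j\|_2\le h_j\sqrt{2\log(1/h_j)}$. Treating the indices with $h_j\le e^{-2L}$ separately, we get $\sum_j\|m_j\|_2\le CL\Pi$.

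*Step 2: splitting the Hessian.* Call a pair $j\ne k$ acute if $\vartheta_{jk}\le\pi/2$, and obtuse otherwise. Summing over unordered pairs, write
$$\nabla^2U=\operatorname{diag}(q)-\mathsf L+\mathsf S,\qquad \mathsf L=\sum_{\rm acute}a_{jk}(e_j-e_k)^{\otimes2},\qquad \mathsf S=\sum_{\rm obtuse}a_{jk}(e_j+e_k)^{\otimes2}.$$
Then $m_j=q_jn_j-d_j+o_j$, where
$$d_j=\sum_{k\ \rm acute}a_{jk}(n_j-n_k),\qquad o_j=\sum_{k\ \rm obtuse}a_{jk}(n_j+n_k).$$
For obtuse pairs, $\|n_j+n_k\|_2\le\vartheta_{jk}\sin\vartheta_{jk}$. For acute pairs, $\bar\epsilon^2\le1-\cos\vartheta_{jk}\le\vartheta_{jk}\sin\vartheta_{jk}$. Take the inner product of the identity for $m_j$ with $n_j$ and use (7). This bounds $\sum|q_j|$, and then the identity itself bounds $\sum\|d_j\|_2$:
$$\sum_j|q_j|+\sum_j\|d_j\|_2\le CL\Pi,\qquad\sum_j\mathsf L_{jj}\le CL\Pi/\bar\epsilon^2 .$$
By (5) and (7), the terms $\operatorname{diag}(q)$ and $\mathsf S$ contribute at most $C\bar\epsilon L\Pi$ to (6).

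*Step 3: a random walk on the facets.* Put $\pi_j=\mathsf L_{jj}$ and discard the indices with $\pi_j=0$. The matrix $P=I-\operatorname{diag}(\pi)^{-1}\mathsf L$ is stochastic and reversible with respect to $\pi$. Let $\mathsf L_r=\operatorname{diag}(\pi)(I-P^r)/r$, and let $c_{j,r}$ be row $j$ of $I-P^r$. Then $\mathsf L_1=\mathsf L$, and reversibility gives
$$\mathsf L_r-\mathsf L_{2r}=\frac1{2r}\sum_j\pi_j\,c_{j,r}^{\otimes2}.$$
Each $c_{j,r}$ satisfies the restriction in (5). Since $P$ is a contraction on vector-valued $L^1(\pi)$,
$$\sum_j\pi_j\|c_{j,r}\|_{\mathbf C}=\sum_j\pi_j\|((I-P^r)n)_j\|_2\le r\sum_j\|d_j\|_2 .$$
Consequently $|\langle\mathbf D,\mathsf L_r-\mathsf L_{2r}\rangle|\le C\bar\epsilon L\Pi$. In addition,
$$|\langle\mathbf D,\mathsf L_r\rangle|\le C\bar\epsilon\sum_j\pi_j/r\le C\bar\epsilon L\Pi\qquad\text{once }r\ge\bar\epsilon^{-2}.$$
Summing over $O(K)$ dyadic values of $r$ proves (6).

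*Step 4: integration.* In the original coordinates, (6) gives
$$|\partial_tU_t(y)|\le\varpi\{U_t(y+r_0\mathbf 1)-U_t(y)+e^{-L}\},\qquad r_0=12\sigma/\sqrt L,\quad \varpi=C\bar\epsilon KL .$$
Let $\mathsf N_t$ be a Poisson process of rate $\varpi$. The derivatives in $t$ of $\mathbb EU_t(y+r_0\mathsf N_t\mathbf 1)$ and of $\mathbb EU_{1-t}(y+r_0\mathsf N_t\mathbf 1)$ are at least $-\varpi e^{-L}\ge-1/N$. We may therefore take $\zeta=r_0\mathsf N_1$. Its mean is $C\epsilon\sqrt LK$, and its law does not depend on the conditioning. ∎

### S.3 Replacing conditionally independent summands

**Lemma 2.** *Let $x_1,\dots,x_n$ be independent, with $n\le N$ and $\|x_i\|_\infty\le\delta$. Put $\widehat\Sigma=\sum x_ix_i^\top$ and $\Sigma=\mathbb E\widehat\Sigma$. With probability at least $1-N^{-2}$,*
$$\big|\|u\|_{\widehat\Sigma}-\|u\|_\Sigma\big|\le C\delta\sqrt\lambda\,K^{3/2}\|u\|_1\quad\text{for all }u.$$

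*Proof.* Take $\delta=\|u\|_1=1$. Let $\hat\mu$ be the counting measure of the sample and $\mu=\mathbb E\hat\mu$. We have $e^{y-y^2}\le1+y+y^2$ for all real $y$. Hence, for bounded $\phi$ and $t,z>0$, with probability at least $1-2e^{-z}$,
$$|(\hat\mu-\mu)\phi|\le t(\hat\mu+\mu)\phi^2+z/t.\tag{8}$$

Let $0\le k\le k_*=\lceil\log_2N\rceil$. For every sample and every $u$, (1) and Fubini's theorem provide Maurey averages $c_k$ of size $\lceil C4^kK\rceil$ with the following property. Outside a set of $(\hat\mu+\mu)$-measure $N^{-2}$, we have $|(c_k-u)^\top x|\le2^{-k}$ for all $k$.

Put $g_k=(|c_k^\top x|-2^{-k})_+$ and $\phi_k=g_k^2-g_{k-1}^2$. Then $g_0=0$ and $|\phi_k|\le1$. Off the exceptional set,
$$0\le|u^\top x|-g_k\le2^{1-k},\qquad|\phi_k|\le2^{3-k}|u^\top x| .$$
Let $\varrho^2=\|u\|_{\widehat\Sigma}^2+\|u\|_\Sigma^2\le2N$. We may assume $\varrho\ge1$, and then $(\hat\mu+\mu)\phi_k^2\le C4^{-k}\varrho^2$.

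The function $\phi_k$ belongs to a deterministic class of log-cardinality at most $C4^kK\lambda$. Apply (8) to all members of all these classes, with $z=C'4^kK\lambda$ and $t=2^k\sqrt z/j$ for all integers $1\le j\le2N$. The choice $j=\lceil\varrho\rceil$ gives $|(\hat\mu-\mu)\phi_k|\le C\varrho\sqrt{K\lambda}$.

Finally, $(\hat\mu+\mu)|(u^\top x)^2-g_{k_*}^2|\le C$. Sum over $k$ and divide by $\|u\|_{\widehat\Sigma}+\|u\|_\Sigma\ge\varrho$. ∎

In the rest of Section S.3 and in Sections S.4 and S.5, $R\delta\ge1/(2N)$ and
$$\epsilon=C_2R\delta\sqrt\lambda\,K^4,\qquad C_2\text{ large}.$$

**Lemma 3.** *Given a $\sigma$-field $\mathcal G$, let $X,\eta_1,\dots,\eta_n$ be independent, with $n\le N$. Suppose that the $\eta_j$ are conditionally centered and that $\|\eta_j\|_\infty\le(2K+1)\delta$. Suppose also that their conditional laws are independent within each residue class of $j$ modulo $2K+1$.*

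*Put $\Sigma=\sum\mathbb E\eta_j\eta_j^\top$. Let $\Sigma_0\succeq K\Sigma$ be deterministic, with $\sigma\le\|v\|_{\Sigma_0}\le\|v\|_{\Sigma_0+\Sigma}\le10\sigma$ for all rows $v$, where $\epsilon\le\sigma/2\le1$. Then*
$$d_\epsilon\Big(X+\sum\eta_j+G_{\Sigma_0},\ X+G_{\Sigma_0+\Sigma}\Big)\le C\epsilon\sqrt L\,K^2 .$$

*Proof.* Let $\eta_j^{(l)}$ be the average of $2^l$ conditionally independent copies of $\eta_j$. Put
$$\Sigma_l=\Sigma_0+(1-2^{-l})\Sigma,\qquad Y_l=X+\sum_j\eta_j^{(l)}+G_{\Sigma_l}.$$
We compare $Y_l$ with $Y_{l+1}$.

Let $x_j$ be half the difference of the two half-averages that form $\eta_j^{(l+1)}$. By exchangeability, we may represent $\eta_j^{(l)}$ as $\eta_j^{(l+1)}+\varepsilon_jx_j$, with independent random signs $\varepsilon_j$. Moreover $\Upsilon:=\sum\mathbb Ex_jx_j^\top=2^{-l-1}\Sigma$.

Write $\varepsilon_j=\mathsf B_j(\tau_j)$, where the $\mathsf B_j$ are independent Brownian motions and $\tau_j$ is the exit time from $[-1,1]$. We have $\mathbb E\tau_j=1$ and $\mathbb Ee^{\tau_j}<\infty$. Replacing every $\tau_j$ by $\bar\tau_j=\tau_j\wedge K$ therefore costs $C/N$, and $1-\mathbb E\bar\tau_j\le CN^{-2}$. Define the positive semidefinite matrices
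$$\widehat\Sigma'=\Sigma_l-(K-1)\Upsilon+\sum_j(K-\bar\tau_j)x_jx_j^\top,\qquad \widehat\Sigma''=\Sigma_l-(K-1)\Upsilon+K\sum_jx_jx_j^\top .$$
Their means are $\Sigma_l+O(N^{-2})\Upsilon$ and $\Sigma_{l+1}$. Apply Lemma 2 in each residue class. It shows that (4) holds with probability at least $1-C/N$ for both pairs $(\widehat\Sigma',\Sigma_l)$ and $(\widehat\Sigma'',\Sigma_{l+1})$.

Now condition on $X$ and on all $\eta_j^{(l+1)}$ and $x_j$. Running each Brownian motion on to time $K$ shows that
$$\sum_j\mathsf B_j(\bar\tau_j)x_j+G_{\widehat\Sigma'}\ \overset d=\ G_{\widehat\Sigma''}.$$
Two applications of Lemma 1 give $d_\epsilon(Y_l,Y_{l+1})\le C\epsilon\sqrt LK$.

Stop at $l=\lceil\log_2N\rceil$. By Hoeffding's inequality and the Gaussian tail bound, $\sum_j\eta_j^{(l)}$ and $G_{2^{-l}\Sigma}$ have sup norm at most $CK\delta\sqrt\lambda$ with probability at least $1-1/N$. Removing them costs at most $C\epsilon$. ∎

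### S.4 An exchange identity under strong mixing

Let $\|\xi_i\|_\infty\le\delta$ and $\alpha_\xi(2)\le(pN)^{-5K}$, and set $\xi_i=0$ outside $[1,n]$. Fix deterministic weights $\omega,\omega'\in[0,1]^n$, and put
$$\omega^j=(\omega'_1,\dots,\omega'_j,\omega_{j+1},\dots,\omega_n),\qquad I_j=[j-K,j+K].$$
If $\omega_j\ne\omega'_j$, let $\eta_j^+$ and $\eta_j^-$ have the laws of $\sum_{i\in I_j}\omega_i^{j-1}\xi_i$ and $\sum_{i\in I_j}\omega_i^j\xi_i$, respectively. Otherwise set $\eta_j^\pm=0$. These vectors are independent of each other and of $(\xi_i)$.

**Lemma 4.** *With a constant $\zeta$ that does not depend on the weights,*
$$d\Big(V\big(\textstyle\sum\omega_i\xi_i+\sum\eta_j^-\big),\ V\big(\sum\omega_i'\xi_i+\sum\eta_j^+\big)\Big)\le C\delta s\lambda K^3 .$$

*Proof.* Let $\theta$ be a small absolute constant, fixed in Step 5. Put
$$J=\lceil\log_2s\rceil,\qquad M=C\sqrt K/\theta,\qquad \Theta=K^2/\theta,\qquad \tau_k=MR\delta2^{-k/2}.$$

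*Step 1: a tree of approximations.* For each row $v$, take Maurey averages $c_k$ of size $2^k$ for $0\le k<J$. Set $c_{-1}=0$ and $c_J=v$. By (1) and $(J+1)N\le e^K$, the averages can be chosen so that
$$\sum_{k=0}^J\sum_i\mathbb E\{(c_k-c_{k-1})^\top\xi_i/\tau_k\}^K\le\theta^K.$$
Form a rooted tree whose nodes at depth $k<J$ are the strings $(c_0,\dots,c_k)$ and whose leaves, at depth $J$, are the elements of $T$. The root has depth $-1$. A node at depth $k-1$ has at most $\exp(C2^k\lambda)$ children.

For a node $a$ at depth $k\ge0$, put $u_a=c_k-c_{k-1}$, $\tau_a=\tau_k$ and $y_{ia}=u_a^\top\xi_i/\tau_a$. Then $\|u_a\|_1\le2R$, and $y_{ia}$ is a linear form in $\xi_i/\delta$ whose coefficients have $\ell_1$-norm at most $N$. Let $\bar y_{ia}$ be $y_{ia}$ clipped to $[-1,1]$.

Let $\mathcal F_i=\sigma(\xi_l:l\le i)$. Let $\Delta_g$ be the maximum of $|\mathbb E(\mathsf m\mid\mathcal F_{g-1})-\mathbb E\mathsf m|$ over all monomials $\mathsf m$ of degree at most $K$ in $\{\xi_{ij}/\delta:i>g\}$. The covariance inequality for strong mixing gives $\mathbb E\Delta_g\le4(np+1)^K\alpha_\xi(2)$. Hence
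$$N^K\sum_{g=0}^n\mathbb E\Delta_g\le\theta^K.\tag{9}$$

For $q\le K$ we have $|\prod_{l\le q}y_l-\prod_{l\le q}\bar y_l|\le\sum_ly_l^K$. So every product $\bar{\mathsf m}$ of at most $K$ clipped variables with time indices greater than $g$ satisfies
$$|\mathbb E(\bar{\mathsf m}\mid\mathcal F_{g-1})-\mathbb E\bar{\mathsf m}|\le\iota_g:=2K\theta^K+(K+1)N^K\Delta_g.\tag{10}$$
The same bound holds with time reversed.

*Step 2: the cost of clipping.* Consider the indices $i$ of one parity. Let $\hat\mu$ be the counting measure of these $\xi_i$, and let $\mu$ be the sum of their conditional laws given $\mathcal F_{i-2}$. By (9) and Markov's inequality, with probability at least $1-1/N$,
$$\mu\{x:|u_a^\top x|>\tau_a/4\}\le4^K(N+1)\theta^K\le1\quad\text{for all nodes }a.$$

For a fixed set $E$, the exponential supermartingale gives $\mathbb E\exp\{\hat\mu(E)-(e-1)\mu(E)\}\le1$. By a union bound, with probability at least $1-1/N$,
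$$\hat\mu(E)\le2\mu(E)+C2^k\lambda$$
for all $k\le J$ and all sets $E=\{|c^\top x|>\tau_k/2\}$, where $c$ is an average of $2^k$ elements of $\{0,\pm2Re_j\}$.

Let $a$ have depth at least $k$. By (1) and Fubini's theorem, some such $c$ satisfies $(\hat\mu+\mu)\{|(c-u_a)^\top x|>\tau_k/4\}\le1/2$. For this $c$ we have $\mu(E)\le3/2$, and therefore
$$\hat\mu\{|u_a^\top x|>\tau_k\}\le\hat\mu(E)\le C2^k\lambda .$$
Since $|u_a^\top\xi_i|\le\tau_0$, summing over $k$ and then along any path from the root to a leaf gives
$$\sum_{a\in\rm path}\ \sum_i\tau_a|y_{ia}-\bar y_{ia}|\le CMR\delta\lambda\sqrt s .$$

The constituents of each sum $\sum_j\eta_j^\pm$ split, according to the offset $i-j$, into $2K+1$ families of independent copies of distinct $\xi_i$. The same argument applies to each family. Thus, except on an event of probability $CK/N$, clipping changes every coordinate on both sides of the lemma by at most $C\delta s\lambda K^{3/2}$.

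*Step 3: a smooth indicator.* Fix a threshold vector $w\in\mathbb R^T$. For $z=(z_a)$ put $\ell_v(z)=\sum_{a\in{\rm path}(v)}\tau_az_a$. Let $\beta_k=(100\Theta\tau_k)^{-1}$. Set $F_v=-w_v$ at the leaves. At a node $a$ of depth $k-1$, set
$$F_a=\beta_k^{-1}\log\sum_{a'\text{ child of }a}\exp\{\beta_k(\tau_kz_{a'}+F_{a'})\}.$$
Finally put $f=\{1+\exp(\beta_0F_{\rm root})\}^{-1}$. Since $0\le F_{\rm root}-\max_v(\ell_v-w_v)\le C\sum_k2^k\lambda/\beta_k$, we have
$$\mathbb I\{\ell(z)\le w-a_0\mathbf 1\}-N^{-1}\le f(z)\le\mathbb I\{\ell(z)\le w+a_0\mathbf 1\}+N^{-1},\qquad a_0=C\delta s\lambda K^3.\tag{11}$$

At a fixed point $z$, define
$$[\phi]=\sum_{q\ge1}\frac{\Theta^q}{q!}\sum_{a_1,\dots,a_q}|\partial_{a_1}\cdots\partial_{a_q}\phi(z)| .$$
This is a submultiplicative norm on power series without constant term. If $[\phi_i]\le x\le1/20$ for all $i$, then
$$\Big[\log\sum_ie^{\phi_i}\Big]\le-\log(2-e^x)\le1.1x .$$
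Because $1.1(1+5/\sqrt2)\le5$, induction from the leaves gives $[F_a]\le5\Theta\tau_k$ at depth $k-1$. Hence $[f]\le1$, and
$$\sum_{a_1,\dots,a_q}|\partial_{a_1}\cdots\partial_{a_q}f|\le q!\,\Theta^{-q}\qquad(q\ge1).\tag{12}$$

*Step 4: a local identity.* For any weights in $[0,1]$, let $\chi_i=\omega_i(\bar y_{ia})_a$, and let $\mathsf P_I$ be the law of $\sum_{i\in I}\chi_i$. Products of measures denote convolutions.

Write $\mu\simeq\mu'$ if $\sup_z|\int f(z+x)(\mu-\mu')(dx)|\le(C\theta)^K$, where $C$ is absolute and does not depend on $\theta$. With a larger $C$, this relation survives chains of length $O(N)$ and convolution with measures of total variation at most $4^K$.

Put $Q_t=[t,t+K-1]$. We claim that, for $l\le t$ and $r\ge t+K$,
$$\mathsf P_{[l,t+K]}\mathsf P_{Q_t}\simeq\mathsf P_{[l,t+K-1]}\mathsf P_{[t,t+K]},\qquad \mathsf P_{[t,r]}\mathsf P_{Q_{t+1}}\simeq\mathsf P_{[t+1,r]}\mathsf P_{[t,t+K]}.\tag{13}$$
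The second relation is the time reversal of the first.

To prove the first, let $\chi'$ be an independent copy of $\chi$. Both sides are laws of $S+\sum_{i=t}^{t+K}\psi_i$, where $S=\sum_{l\le i<t}\chi_i$ and $\psi_i=\chi_i+\chi_i'$ for $i\in Q_t$. The last term $\psi_{t+K}$ is $\chi_{t+K}$ on the left and $\chi'_{t+K}$ on the right.

Expand $f$ about $z+S$ to order $K-1$. By (12), the remainder is at most $\theta^K$. A term of order $q<K$ involves at most $q$ time indices, so it misses some $g\in Q_t$. Condition on both copies up to time $g-1$. Conditional expectations factor over the two copies. By (10), we may therefore replace the tensor product of the factors after $g$ by its mean, with entrywise error at most $2^q(\iota_g+\iota_g')$. This mean is the same on both sides, as one sees by swapping the copies. Summing the errors with (12) and (9) proves (13).

*Step 5: the global identity.* Define the approximate inverse
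$$\mathsf P_{Q_t}^-=\sum_{q<K}(\delta_0-\mathsf P_{Q_t})^q,$$
where $\delta_0$ is the unit mass at zero. Its total variation is at most $2^K$. The measure $(\delta_0-\mathsf P_{Q_t})^K$ acts as a $K$-fold difference with steps of sup norm at most $K$. Hence (12) gives $\mathsf P_{Q_t}\mathsf P_{Q_t}^-\simeq\delta_0$.

Put $H_t=\mathsf P_{[l,t+K-1]}\mathsf P_{[t,r]}\mathsf P_{Q_t}^-$. Then $H_l\simeq\mathsf P_{[l,r]}$. The two relations in (13) give
$$H_{t+1}\simeq\mathsf P_{[l,t+K-1]}\mathsf P_{[t,t+K]}\mathsf P_{[t+1,r]}\mathsf P_{Q_t}^-\mathsf P_{Q_{t+1}}^-\simeq H_t .$$
So $H_t\simeq\mathsf P_{[l,r]}$ whenever $Q_t\subset[l,r]$. Take $l=1-K$ and $r=n+K$. Apply this relation with $t=j-K$, and then apply it to the interval $[j-K,r]$ with $t=j+1$. The result is
$$\mathsf P_{[l,r]}\simeq\mathsf P_{I_j}\cdot\big(\mathsf P_{[l,j-1]}\mathsf P_{[j+1,r]}\mathsf P^-_{Q_{j-K}}\mathsf P^-_{Q_{j+1}}\big).$$
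The bracket does not involve the $j$th weight. Displaying the weights as superscripts, we conclude that
$$\mathsf P^{\omega^{j-1}}_{[l,r]}\mathsf P^{\omega^j}_{I_j}\simeq\mathsf P^{\omega^j}_{[l,r]}\mathsf P^{\omega^{j-1}}_{I_j}.$$

Telescope over the indices $j$ at which the weight changes. The expectations of $f$ at the two clipped sums then differ by at most $(C\theta)^K$. This is at most $1/N$ once $\theta$ is small enough. Step 2 and (11) complete the proof. ∎

### S.5 Proof of Proposition 1

Since $d\le1$, we may assume that the claimed bound is small. The variance condition forces $R\delta\ge1/(2N)$.

*Truncation.* Truncate each $\xi_{ij}$ at $e^{80}\delta$ and recenter it. This changes it by at most $\delta(pN)^{-20}$ in $L^2$, and it changes $\Omega$ and $\Gamma_\xi$ by at most $3\delta^2(pN)^{-18}$ in operator norm. Then add to $\xi_1$ an independent vector of random signs multiplied by $\delta(pN)^{-5}$.

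The total change in the sum has sup norm at most $\delta$ with probability at least $1-1/N$. The same holds for the Gaussian counterparts, coupled with the same joint covariance. After enlarging $\delta$ and $\Lambda$ by constant factors, we may therefore assume
$$\|\xi_i\|_\infty\le\delta,\qquad\Gamma_\xi\preceq\Lambda\Omega,\qquad1/3\le\|v\|_\Omega^2\le3 .$$

*Random weights.* Put $h=1/(2\Lambda)$ and $t_0=48\epsilon^2\le1$. Start with all weights equal to one. In round $k$, multiply each weight independently by $1-h$ with probability
$$q_k=t_k/(200\Lambda K^3),\qquad t_k=t_0+1-\mu_k .$$
Here $\mu_k$ is the mean of a weight before round $k$. Let $\nu_k$ be its variance. Then
$$\mu_{k+1}=(1-hq_k)\mu_k,\qquad \nu_{k+1}\le\nu_k+h^2q_k\mu_k,$$
and consequently $\nu_k\le h(1-\mu_k)$.

Let $W_k$ be the weighted sum of the $\xi_i$ before round $k$. Define
$$\Sigma_k=(1+t_0)\Omega-\mathbb EW_kW_k^\top=(t_0+1-\mu_k^2)\Omega-\nu_k\Gamma_\xi .$$
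The bound on $\nu_k$ gives $\frac12t_k\Omega\preceq\Sigma_k\preceq2t_k\Omega$.

*One round.* Given the old and new weights, form the vectors $\eta_j^\pm$ of Lemma 4. The conditional law of $\eta_j^\pm$ depends only on the weights in $I_j$. By the Cauchy–Schwarz inequality,
$$\Sigma^\pm:=\sum_j\mathbb E\eta_j^\pm(\eta_j^\pm)^\top\preceq q_k(2K+1)^2\Gamma_\xi\preceq\frac{t_k}{20K}\,\Omega .$$
Thus Lemma 3 applies to either sign, with $\Sigma_k-\Sigma^-$ as the base covariance and $\sigma^2=t_k/12$. Write $\approx$ when $d_\epsilon\le C\epsilon\sqrt LK^2$. Lemmas 3, 4, 3 and 1, in this order, give
$$\begin{aligned}W_k+G_{\Sigma_k}&\approx W_k+\textstyle\sum\eta_j^-+G_{\Sigma_k-\Sigma^-}\approx W_{k+1}+\sum\eta_j^++G_{\Sigma_k-\Sigma^-}\\&\approx W_{k+1}+G_{\Sigma_k-\Sigma^-+\Sigma^+}\approx W_{k+1}+G_{\Sigma_{k+1}}.\end{aligned}$$
To justify the last step, telescope the change of covariance over $j$. The matrices $\Sigma^+-\Sigma^-$ and $\Sigma_{k+1}-\Sigma_k$ differ only through covariances at lags greater than $K$. Their entries therefore differ by at most $8n^2\alpha_\xi(2)\delta^2\le\delta^2$, which implies (4).

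*Number of rounds.* While $\mu_k\ge1/2$, each round multiplies $t_k$ by at least $1+c/(\Lambda^2K^3)$. Afterwards, each round multiplies $\mu_k$ by at most $1-c/(\Lambda^2K^3)$. Since $t_0\ge N^{-2}$, we reach $\mu_k\le N^{-3}$ within $C\Lambda^2K^4$ rounds.

At that point $\|W_k\|_\infty\le\delta$ with probability at least $1-N^{-2}$, and $\|\mathbb EW_kW_k^\top\|_{\max}\le\delta^2$. Thus $W_k+G_{\Sigma_k}$ is within $C\epsilon\sqrt L$ of $G_\Omega$ in $d_\epsilon$. Initially, $W_0+G_{t_0\Omega}$ is within $C\epsilon\sqrt L$ of $\sum\xi_i$. The total distance is at most
$$C\Lambda^2K^6\epsilon\sqrt L\le C\Lambda^2\delta s\lambda K^{10}.\qquad∎$$

### S.6 Proofs of Theorems 1 and 3 and Corollary 1

Let $m=\lceil C(\lambda K)^{1/\gamma}\rceil$, so that $\alpha(m)\le(pN)^{-5K}$.

**Proof of Theorem 1(b).** Let the $\xi_j$ be the sums of $Z_i/\sqrt N$ over consecutive blocks of length $m$. Then $\Omega=\Xi$ and $\Gamma_\xi\preceq m\Lambda\Xi$, and we may take $\delta=CmB_N\lambda/\sqrt N$. Proposition 1 and (3) give
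$$\rho_N\le C\Lambda^2m^3B_Ns^{3/2}\lambda^{5/2}K^{10}N^{-1/2}.$$
For independent observations take $m=1$. ∎

**Proof of Theorem 1(a).** Put $\chi=(s^4\lambda^5m^2/N)^{1/3}$, and assume that $B_N\chi$ is small. Let
$$w=\lceil s\lambda m^2/\chi\rceil,\qquad \varsigma=m^{3/2}/w\le\chi/(s\lambda).$$
Let $Z_i'$ be independent vectors with the marginal laws of the $Z_i$, independent of the data. Define
$$\psi_j(i)=(1-|i/w-2j|)_++(1-|i/w-2j-1|)_+,\qquad \xi_j=N^{-1/2}\sum_i\psi_j(i)(Z_i+\varsigma Z_i').$$
The $\psi_j$ sum to one. The supports of $\psi_j$ and $\psi_{j+2}$ are at least $w\ge m$ apart. Hence $\alpha_\xi(2)\le(pN)^{-5K}$ and $\Omega=\Xi+\varsigma^2\Gamma$. Also $1\le\|v\|_\Omega^2\le2$ for all rows $v$.

To verify domination we use a discrete form of the IMS localization formula. Append $\psi_*=(2-\sum\psi_j^2)^{1/2}$ to obtain a vector $\psi(i)$ with $\|\psi(i)\|_2^2=2$. Then
$$0\le2-\psi(i)^\top\psi(i')\le\min\{2,\ C(i-i')^2/w^2\}.$$
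It follows that, for every $u$,
$$\begin{aligned}\frac1N\sum_j\operatorname{Var}\Big(\sum_i\psi_j(i)u^\top Z_i\Big)&\le\frac1N\sum_{i,i'}\psi(i)^\top\psi(i')\operatorname{Cov}(u^\top Z_i,u^\top Z_{i'})\\&\le2\|u\|_\Xi^2+C\varsigma^2\|u\|_\Gamma^2+CNpB_N^2\alpha(m)^{1/2}\|u\|_2^2 .\end{aligned}$$
The last two terms come from the lags below $m$ and the remaining lags, respectively. The $Z_i'$ contribute at most $\varsigma^2\Gamma$ to $\Gamma_\xi$. So the domination hypothesis of Proposition 1 holds with a constant $\Lambda$, for any $\delta\ge B_N/\sqrt N$.

We use the following consequence of Theorem 1 of Merlevède et al. (2011). If centered scalars $Y_i$ satisfy (Mixing) and $\mathbb Ee^{|Y_i|}\le2$, then
$$\mathbb P\Big(\Big|\sum_{i\le n}Y_i\Big|>x\Big)\le Cn\exp(-cx^{\gamma/(1+\gamma)})+C\exp(-cx^2/n).$$
Each $\xi_j$ has at most $3w$ terms, and $w\ge\lambda m^2$. We may therefore take $\delta=CB_N\sqrt{w\lambda/N}$.

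By Bernstein's inequality, $\varsigma N^{-1/2}\sum Z_i'$ has sup norm at most $C\varsigma B_N\sqrt\lambda$ with probability at least $1-1/N$. The same holds for its Gaussian counterpart. Proposition 1 and (3) now give
$$\rho_N\le CB_N\{K^{10}s^{3/2}\lambda^2\sqrt{w/N}+\varsigma s\lambda\}\le CB_NK^{10}\chi.\qquad∎$$

**Proof of Theorem 3.** Put $\epsilon=\max(R\varepsilon_N,1/N)$, which we may assume is at most $1/2$. Conditionally on the data, apply Lemma 1 with $\Sigma=\Xi$ and $\sigma=1$, and then apply (3). This gives the first assertion.

For the second, apply Lemma 2 to $x_i=N^{-1/2}Z_i\mathbb I(\|Z_i\|_\infty\le CB_N\lambda)$. With probability at least $1-1/N$, no observation is truncated. Truncation changes the entries of $\Xi$ by at most $B_N^2/N$. Centering changes $\|u\|_{\widehat\Xi}$ by at most $\|\bar Z\|_\infty\|u\|_1$, and $\|\bar Z\|_\infty\le CB_N\lambda/\sqrt N$ with probability at least $1-1/N$. ∎

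**Proof of Corollary 1.** Take $Z_i=(\kappa_{ni}\operatorname{vec}\mathbf E_i)_{\nu\le n\le N-\nu}$. Because $\sum_i\kappa_{ni}=0$, the vector $S_N$ stacks the CUSUM matrices, and $\{T_{\mathcal J}\le t\}$ is a sparsely convex event. Condition (Subexp) holds with $B_N=D_N\sqrt{N/\nu}$.

Parseval's identity gives $\operatorname{Var}(\sum a_i^\top\operatorname{vec}\mathbf E_i)\ge\Lambda^{-1}\sum a_i^\top\Sigma_Ea_i$ for all vectors $a_i$. This is (Dom). Since $\sum_i\kappa_{ni}^2=N$, it also gives (Moment) with $b^2/\Lambda$. Apply Theorem 1(b). ∎

### S.7 Proof of Theorem 2

We may take $s$ to be a power of two and $p=3s^2$. All constants in this proof are absolute.

*Step 1: a concentrated Gaussian maximum.* Let $g_{jl}$, for $j,l\le s$, be independent standard normal variables. For a word $\mathbf l\in\{1,\dots,s\}^s$, put $Y_{\mathbf l}=s^{-1/2}\sum_jg_{j,l_j}$. Let $\mathcal C$ consist of $\lceil1/\bar\Phi(\sqrt s)\rceil$ independent uniform words, where $\bar\Phi$ is the standard normal tail.

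Two words agree in $O\sim\mathrm{Bin}(s,1/s)$ places, and their correlation is $\varrho=O/s$. Given the words, the probability that both variables exceed $\sqrt s$ is at most $C\bar\Phi(\sqrt s)^2e^{2O}$. For $\varrho\le1/2$, this follows by bounding the joint density by $C\exp\{-(x^2+y^2)/(2+2\varrho)\}$. For $\varrho>1/2$, bound the probability by $\bar\Phi(\sqrt s)$.

Since $\mathbb Ee^{2O}\le C$, the second moment method gives $\mathbb P(\max_{\mathcal C}Y_{\mathbf l}>\sqrt s)\ge2c_0$ for some $c_0>0$. A union bound gives $\mathbb P(\max_{\mathcal C}Y_{\mathbf l}>\sqrt s+x/\sqrt s)\le2e^{-x}$. We can therefore fix $\mathcal C$ so that $Y=\frac14\max_{\mathcal C}Y_{\mathbf l}$ satisfies
$$\mathbb P(t_1<Y\le t_2)\ge c_0,\qquad t_2-t_1\le C/\sqrt s .$$

*Step 2: a lattice component.* Let $H$ be an $s\times s$ Hadamard matrix. Put $a=\min(B_N/4,\sqrt N s^{-3/2})$ and $\delta=a/\sqrt N$. Set $D=16/c_0^2$, and let $\theta>0$ be small.

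Let the $k_i$ be independent, equal to $0$ with probability $1-\theta s/N$ and otherwise uniform on $\{\pm e_j\}$. Put $X_i=aHk_i$ and $k=\sum k_i$. Then $\mathbb E\|k\|_2^2=\theta s$. The normalized sum is $S^X=\delta Hk$, and its Gaussian counterpart is $G^X\sim\mathcal N(0,\delta^2\theta sI)$.

Let $\mathcal K=\{z\in\mathbb Z^s:\|z\|_2^2\le D\theta s\}$. For $\sigma\in\{-1,0,1\}^s$, define
$$b_\sigma=\max_{z\in\mathcal K}\delta\sigma^\top Hz/\sqrt s\ge0,\qquad F(x)=\max_\sigma(\sigma^\top x/\sqrt s-b_\sigma)\ge0 .$$
Put $u=\sqrt\theta\,\delta s\le s^{-1/2}$. Since $F(S^X)\le\|S^X\|_2\,\mathbb I(k\notin\mathcal K)$,
$$\mathbb EF(S^X)\le u/\sqrt D=c_0u/4 .$$

Next, $|\mathcal K|\le\theta^{-D\theta s}(\sum_{n\in\mathbb Z}\theta^{n^2})^s$, so $s^{-1}\log|\mathcal K|\to0$ as $\theta\to0$, uniformly in $s$. The vector $\sigma=\operatorname{sign}(G^X)$ is uniform on $\{\pm1\}^s$. The sub-Gaussian maximal inequality gives
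$$\mathbb Eb_\sigma\le u\,(2Ds^{-1}\log|\mathcal K|)^{1/2}\le u/10$$
once $\theta$ is small enough. Moreover, $\sigma^\top G^X/\sqrt s$ is $u$ times an average of absolute standard normal variables. By concavity and $\mathbb E\min(|\mathcal N(0,1)|,1)>0.6$,
$$\mathbb E\min\{F(G^X),u\}\ge u/2 .$$

*Step 3: combining the two components.* Let $g_{i,jl}$ be independent standard normal variables, independent of the $X_i$. Define
$$Z_{i,(j,l,\sigma)}=g_{i,jl}/4+\sigma X_{ij},\qquad j,l\le s,\quad\sigma\in\{-1,0,1\}.$$
Since $|X_{ij}|\le B_N/4$, Condition (Subexp) holds. Let $\mathcal I$ consist of the index sets that contain one triple for each $j$. The Gaussian terms on such a set are independent, so (Moment) holds with $b=1/4$. The sets
$$A_t=\Big\{w:\ s^{-1/2}\sum_jw_{(j,l_j,\sigma_j)}\le t+b_\sigma\ \text{ for all }\mathbf l\in\mathcal C,\ \sigma\in\{-1,0,1\}^s\Big\}$$
belong to $\mathcal A(s,\mathcal I)$. With $Y$ independent of $S^X$ and $G^X$,
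$$\mathbb P(S_N\in A_t)=\mathbb P\{Y+F(S^X)\le t\},\qquad \mathbb P(G\in A_t)=\mathbb P\{Y+F(G^X)\le t\}.$$

Let $\psi$ clip its argument to $[t_1,t_2+s^{-1/2}]$. Integrate the difference of the two distribution functions over this interval. Steps 1 and 2 give
$$\frac{C\rho_N}{\sqrt s}\ge\mathbb E\psi\{Y+F(G^X)\}-\mathbb E\psi\{Y+F(S^X)\}\ge c_0\,\mathbb E\min\{F(G^X),u\}-\mathbb EF(S^X)\ge\frac{c_0u}{4}.$$
Hence $\rho_N\ge c\,\delta s^{3/2}\ge c'\min\{1,B_Ns^{3/2}N^{-1/2}\}$. ∎
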